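\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{On the Optimal Message Order for the Gaussian Belief Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Belief Propagation (BP) finds the marginal means of a walk-summable Markov network in whatever order its messages are sent. With synchronous updates, its convergence rate is known to be bounded by the spectral radius $\theta<1$ that defines walk summability. This paper determines how far reordering can improve that bound. On large complete networks, the best rate over all fixed message orders is shown to tend to $\cos^2\varphi$, where $\varphi\cot\varphi=\theta$. A forward-backward sweep attains this rate, up to a vanishing error, on every network whose individual couplings are weak. Over all networks, the best guaranteed speed-up tends to exactly three as $\theta\to1$, in contrast with the factor two known for serial schedules. No schedule of any kind, even an adaptive one, can guarantee more than four.
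\end{abstract}

\begin{IEEEkeywords}
Gaussian belief propagation, Markov networks, message scheduling, convergence rate, lower bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Belief Propagation (BP) \cite{Pearl} estimates the marginal densities of a Markov network by exchanging messages between neighbouring nodes. The update rule prescribes the content of each message but leaves open the order of transmission. Since reordering does not raise the cost of a message, it is a standard way of accelerating the algorithm.

For Gaussian networks, convergence of the means was proved in \cite{Weiss} under diagonal dominance. It was extended in \cite{MJW,MVR} to walk-summable models and asynchronous updates. Zhang and Fu \cite{ZF} showed that the synchronous rate is bounded by $\rho(\bar R)$, the spectral radius of the matrix of absolute partial correlations, and asked how this bound could be improved. Sharper synchronous bounds, based on loop gains, were given in \cite{ZCF}.

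The effect of the order is less well understood. In decoding, random serial schedules spread information twice as fast as the synchronous one \cite{SLG,GK}. Varga \cite{Varga} showed that two is also the limit for the Gauss--Seidel method with a symmetric nonnegative Jacobi matrix: no ordering beats the square of the Jacobi rate. BP has more freedom, because it orders directed edges rather than nodes. Forward-backward sweeps \cite{Kol} and adaptive schedules \cite{EMK,SM} use this freedom, but we know of no earlier result that identifies the best rate it can deliver.

We identify that rate for fixed orders. For $0<\theta<1$, let $\varphi\in(0,\pi/2)$ solve $\varphi\cot\varphi=\theta$, and put
\begin{equation}
F(\theta)=\cos^2\varphi=\theta^2\Big(\frac{\sin\varphi}{\varphi}\Big)^2. \label{eq:F}
\end{equation}
The function $F$ is continuous and increasing. The classical inequalities $\cos\varphi<(\sin\varphi/\varphi)^3$ and $2/\pi<\sin\varphi/\varphi<1$ give
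\begin{equation}
\max\{\theta^3,\,4\theta^2/\pi^2\}<F(\theta)<\theta^2. \label{eq:Fb}
\end{equation}
Our main result is that no fixed order asymptotically beats $F(\theta)$ on large complete networks with $\rho(\bar R)=\theta$. We match it with two upper bounds, one for weakly coupled networks and one for all networks, and we prove a lower bound of $\theta^4$ for unrestricted schedules. Section~\ref{sec2} defines the schedules, and Section~\ref{sec3} reduces their rates to spectral radii. The bounds are proved in Section~\ref{sec4} and illustrated in Section~\ref{sec5}. Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}
Consider a density proportional to $\exp\{-\frac12x^TAx+b^Tx\}$ on $\mathbb{R}^n$, scaled so that $A$ has unit diagonal. Its mean is $\mu=A^{-1}b$. Write $R=\{r_{ij}\}=I-A$ and $\bar R=\{|r_{ij}|\}$. Throughout, we assume \emph{walk summability} in the form
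\[
\rho(\bar R)\le\theta<1 .
\]
An \emph{arc} is an ordered pair $(i,j)$ with $r_{ij}\neq0$. Let $N$ be the number of arcs and $\N_i$ the set of neighbours of node $i$.

Each arc stores a message $(p_{ij},q_{ij})$, initially zero. To \emph{update} the arc $(i,j)$, Gaussian BP computes
\begin{align*}
g_{ij}&=\Big(1-\sum_{v\in\N_i\setminus j}p_{vi}\Big)^{-1},\qquad p_{ij}\leftarrow r_{ij}^2g_{ij},\\
q_{ij}&\leftarrow r_{ij}g_{ij}\Big(b_i+\sum_{v\in\N_i\setminus j}q_{vi}\Big).
\end{align*}
At any time, node $i$ estimates its mean by
\[
\hat\mu_i=\frac{b_i+\sum_{v\in\N_i}q_{vi}}{1-\sum_{v\in\N_i}p_{vi}} .
\]

\begin{defn}
A \emph{schedule} is a sequence of sets of arcs, the arcs of each set being updated simultaneously. A \emph{cyclic schedule} is given by a real function $\tau$ on the arcs: in every \emph{round}, each arc is updated once, in increasing order of $\tau$, with ties updated simultaneously. If $\mu(k)$ is the estimate after $k$ rounds, the \emph{rate} of $\tau$ is
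\[
\lambda(A,\tau)=\sup_b\,\limsup_{k\to\infty}\|\mu(k)-\mu\|^{1/k}.
\]
\end{defn}

A constant $\tau$ gives the synchronous algorithm, for which $\lambda\le\theta$ by \cite{ZF}. We call $\log\lambda/\log\theta$ the \emph{speed-up} over this bound. Every round costs $N$ messages, so the speed-up measures a saving in messages, not in parallel time. The best bound that can replace $\theta$, when the order is tailored to the network, is
\[
\lambda^\star(\theta)=\sup_{A:\ \rho(\bar R)\le\theta}\ \min_\tau\lambda(A,\tau).
\]

Our lower bounds use the \emph{complete network} $A_n$, defined by
\begin{equation}
r_{ij}=r=\frac{\theta}{n-1}\quad(i\ne j),\qquad b=(1-\theta)\one. \label{eq:An}
\end{equation}
It is diagonally dominant, with $\rho(\bar R)=\theta$ and $\mu=\one$.

\section{Errors under Walk Summability}\label{sec3}
This section adapts known tools to general schedules. The non-backtracking matrix $B$ below appears in \cite{MVR,JCC}, and the estimates in the first proof follow \cite{ZCF}.

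\begin{lem}\label{lem:1}
There are numbers $g^*_{ij}$ and $p^*_{ij}=r_{ij}^2g^*_{ij}$ with
\[
1/g^*_{ij}=1-\sum_{v\in\N_i\setminus j}p^*_{vi},\qquad \sum_{v\in\N_i}p^*_{vi}\le\theta^2,
\]
such that $0\le p_{ij}\le p^*_{ij}$ and $1\le g_{ij}\le g^*_{ij}$ under every schedule. Let $B$ be the arc-indexed matrix whose nonzero entries are
\[
B_{(i,j),(v,i)}=|r_{ij}|g^*_{ij},\qquad v\in\N_i\setminus j .
\]
Then $\rho(B)\le\theta$.
\end{lem}
\begin{IEEEproof}
Take $u>0$ with $\bar Ru\le\theta u$. On the box $0\le p_{ij}\le\theta|r_{ij}|u_i/u_j$, we have $\sum_vp_{vi}\le\theta^2$ and
\[
u_i/g_{ij}\ge(1-\theta)u_i+|r_{ij}|u_j\ge|r_{ij}|u_j/\theta .
\]
Hence the update of $p$ preserves the box. It is also monotone there. The synchronous iterates therefore increase to a fixed point $p^*$, and every schedule stays below $p^*$. Finally, $\zeta_{ij}=|r_{ij}|u_i-\theta p^*_{ij}u_j$ is positive, and
\[
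(B\zeta)_{ij}\le|r_{ij}|g^*_{ij}\big(\theta u_i/g^*_{ij}-|r_{ij}|u_j\big)\le\theta\zeta_{ij}.
\]
Thus $\rho(B)\le\theta$.
\end{IEEEproof}

\begin{lem}\label{lem:2}
Define $\varepsilon_{ij}=r_{ij}\mu_i-p_{ij}\mu_j-q_{ij}$. An update of $(i,j)$ acts by
\begin{equation}
\varepsilon_{ij}\leftarrow r_{ij}g_{ij}\sum_{v\in\N_i\setminus j}\varepsilon_{vi}, \label{eq:err}
\end{equation}
and at all times
\begin{equation}
\mu_i-\hat\mu_i=\frac{\sum_{v\in\N_i}\varepsilon_{vi}}{1-\sum_{v\in\N_i}p_{vi}}. \label{eq:out}
\end{equation}
\end{lem}
\begin{IEEEproof}
From $b_i=\mu_i-\sum_vr_{iv}\mu_v$ we obtain
\[
b_i+\sum_{v\in\N_i\setminus j}q_{vi}=\frac{\mu_i}{g_{ij}}-r_{ij}\mu_j-\sum_{v\in\N_i\setminus j}\varepsilon_{vi}.
\]
Multiplying by $r_{ij}g_{ij}$ gives (\ref{eq:err}). The same computation, with no neighbour omitted, gives (\ref{eq:out}).
\end{IEEEproof}

Fix a cyclic schedule. Call a triple $(v,i,j)$ \emph{stale} if $\tau(v,i)\ge\tau(i,j)$. In that case the update of $(i,j)$ reads the message that $(v,i)$ carried in the previous round. Let $B_-$ keep the entries of $B$ that belong to stale triples, and let $B_+=B-B_-$. As in the analysis of Gauss--Seidel orderings \cite{Varga}, put
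\[
B(y)=B_++yB_-,\qquad y\ge1.
\]
Define $B^0$, $B^0_\pm$ and $B^0(y)$ in the same way, with every $g^*_{ij}$ replaced by $1$. Let $\varepsilon(k)$ be the error vector after $k$ rounds.

\begin{lem}\label{lem:3}
(i) If $\rho(B(y))<1$, then $\lambda(A,\tau)\le1/y$.

(ii) If $R$ is entrywise nonnegative, $\varepsilon(0)\ge h\ge0$ and $B^0(y)h\ge h$, then $\varepsilon(k)\ge y^{-k}h$ for all $k$.
\end{lem}
\begin{IEEEproof}
The matrix $B_+$ is nilpotent, so $(I-B_+)^{-1}\ge0$. By (\ref{eq:err}) and Lemma~\ref{lem:1}, $|\varepsilon(k)|\le H|\varepsilon(k-1)|$ with $H=(I-B_+)^{-1}B_-$. In case (i), the vector $h=(I-B(y))^{-1}\one$ is positive and satisfies $yB_-h\le(I-B_+)h$. Hence $Hh\le h/y$, and (\ref{eq:out}) gives the claim.

In case (ii), the errors stay nonnegative and $g_{ij}\ge1$. So $\varepsilon(k)\ge H^0\varepsilon(k-1)$ with $H^0=(I-B^0_+)^{-1}B^0_-$. The hypothesis gives $H^0h\ge h/y$, and the claim follows by induction.
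\end{IEEEproof}

\section{Convergence Rate Analysis}\label{sec4}
By Lemma~\ref{lem:3}, a good order is one under which long walks contain few stale triples. Every closed walk must contain at least one. We show that this single constraint yields the sharp bound.

\subsection{Stale Triples in a Random Word}
We first allow loops and backtracking. Let $\tau$ be any real function on $\{1,\dots,n\}^2$. Let $T(y)$ be the $n^2\times n^2$ matrix whose nonzero entries are
\[
T(y)_{(i,j),(v,i)}=\begin{cases}y/n,&\tau(v,i)\ge\tau(i,j),\\ 1/n,&\text{otherwise}.\end{cases}
\]
For $y\ge1$, every entry of $T(y)^2$ lies in $[1/n^2,\,y^2/n^2]$. Hence $\Lambda(y)=\rho(T(y))$ is a simple eigenvalue, analytic in $y$.

The next lemma bounds the exponential moments of the number of descents of $\tau(w_t,w_{t+1})$ along a random word $w$. Monotone runs of such sequences were studied in \cite{AF}. The right-hand side is the known growth rate obtained by counting permutations according to their peaks \cite{Ent}.

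\begin{lem}\label{lem:4}
For every $n$, every $\tau$ and every $s>0$,
\[
\Lambda(1+s^2)\ge\frac{s}{\arctan s}.
\]
\end{lem}
\begin{IEEEproof}
\emph{Step 1: Nonnegative coefficients.} For a word $w\in\{1,\dots,n\}^\ell$, read cyclically, let $d(w)$ count the indices $t$ with $\tau(w_{t-1},w_t)\ge\tau(w_t,w_{t+1})$. A cyclic sequence cannot increase strictly, so $d(w)\ge1$. Moreover,
\[
\operatorname{tr}T(1+x)^\ell=n^{-\ell}\sum_w(1+x)^{d(w)} .
\]
Now $T(1)^2=n^{-2}\one\one^T$ is an orthogonal projection of rank one, and $T(1+x)^2=T(1)^2+O(|x|)$. By the Bauer--Fike theorem, the eigenvalues of $T(1+x)$ other than $\Lambda(1+x)$ have squares of size $O(|x|)$ as $x\to0$. Therefore
\[
\operatorname{tr}T(1+x)^{2m+1}=\Lambda(1+x)^{2m+1}+O(|x|^{m+1/2}).
\]
The trace and the power of $\Lambda$ are analytic at $x=0$, so their Taylor coefficients agree up to order $m$. Writing $[x^m]$ for the coefficient of $x^m$, we obtain
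\begin{align}
c_m&:=[x^m]\,\frac{\Lambda(1+x)^{2m+1}}{1+x}\nonumber\\
&=n^{-(2m+1)}\sum_{w}\binom{d(w)-1}{m}\ \ge0, \label{eq:cm}
\end{align}
where $w$ runs over the words of length $2m+1$. Also $c_0=1$.

\emph{Step 2: Lagrange inversion.} Put $\omega(s)=s/\Lambda(1+s^2)$. Since $\omega(0)=0$ and $\omega'(0)=1$, there is an analytic inverse $s(\omega)$ near zero. Let $\Phi(\omega)=\arctan s(\omega)$. The Lagrange inversion formula \cite{FS} gives
\[
[\omega^\ell]\,\Phi(\omega)=\frac1\ell\,[s^{\ell-1}]\,\frac{\Lambda(1+s^2)^\ell}{1+s^2}.
\]
This vanishes for even $\ell$. Hence
\begin{equation}
\Phi(\omega)=\omega+\sum_{m\ge1}\frac{c_m}{2m+1}\,\omega^{2m+1}. \label{eq:Phi}
\end{equation}
The lemma asserts that $\omega(s)\le\arctan s$, and (\ref{eq:Phi}) proves this for small $s$.

\emph{Step 3: All $s>0$.} Let $\omega_0\in(0,\infty]$ be the radius of convergence of (\ref{eq:Phi}). Let $s_0$ be the first $s>0$ with $\omega(s)=\omega_0$, or $s_0=\infty$ if there is none. By analyticity, $\Phi(\omega(s))=\arctan s$ on $[0,s_0)$, so $\omega(s)\le\arctan s$ there.

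Suppose $s_0<\infty$. Pringsheim's theorem \cite{FS} states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. If $\omega'(s_0)\ne0$, the local inverse of $\omega$ at $s_0$ would continue $\Phi$ analytically past $\omega_0$. Hence $\omega'(s_0)=0$.

Next, $\one^TT(1+s^2)^\ell\one$ is a polynomial in $s$ with nonnegative coefficients, so its logarithm is convex in $\log s$. Dividing by $\ell$ and letting $\ell\to\infty$ shows that $\log\Lambda(1+s^2)$ is convex in $\log s$. Thus $\log\omega$ is concave in $\log s$, and its critical point $s_0$ is a global maximum. For $s\ge s_0$ we conclude that
$\omega(s)\le\omega(s_0)\le\arctan s_0\le\arctan s$.
\end{IEEEproof}

\subsection{Main Result}
The lower bound holds at every node and after every round.

\begin{thm}\label{thm:1}
Let $0<\theta'<\theta<1$ and
\[
n\ge\frac{2}{F(\theta')^{3}\,(1-\theta'/\theta)} .
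\]
On the network (\ref{eq:An}), every cyclic schedule satisfies
\[
\mu_i-\mu_i(k)\ge\theta\,F(\theta')^{k+2}
\]
for all nodes $i$ and all $k\ge0$. In particular, $\lambda(A_n,\tau)\ge F(\theta')$.
\end{thm}
\begin{IEEEproof}
Extend $\tau$ arbitrarily to the pairs $(i,i)$. Let $\varphi\cot\varphi=\theta'$ and $y=1/F(\theta')=1+\tan^2\varphi$. Lemma~\ref{lem:4} gives $\Lambda(y)\ge\tan\varphi/\varphi=1/\theta'$.

Let $h>0$ be the Perron vector of $T(y)$, scaled to have largest entry $r$. The bounds on the entries of $T(y)^2$ show that its smallest entry is at least $r/y^2$. The sum $(T(y)h)_{ij}$ has $n$ terms, one for each $v$, and any two differ by a factor of at most $y^3$. So each is at most a fraction $y^3/n$ of the sum.

To pass to $B^0(y)$, we restrict $h$ to the arcs, delete the terms $v=i$ and $v=j$, and multiply by $rn\ge\theta$. This gives
\[
(B^0(y)h)_{ij}\ge\theta\Big(1-\frac{2y^3}{n}\Big)\Lambda(y)\,h_{ij}\ge h_{ij}.
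\]
Since $\varepsilon(0)=r\one\ge h$, Lemma~\ref{lem:3}(ii) yields $\varepsilon_{vi}(k)\ge ry^{-k-2}$. By (\ref{eq:out}), $\mu_i-\mu_i(k)\ge(n-1)ry^{-k-2}$, as claimed.
\end{IEEEproof}

\subsection{Attaining the Bound}
Given a numbering of the nodes, a round of the \emph{forward-backward sweep} has two halves. First, nodes $1,\dots,n$ in turn update the arcs to their higher neighbours. Then nodes $n,\dots,1$ in turn update the arcs to their lower neighbours. A triple $(v,i,j)$ is stale exactly when it is a \emph{valley}, that is, $i<v$ and $i<j$.

A closed walk of length $2m+1$ has at most $m$ valleys, so it contributes nothing to (\ref{eq:cm}) when $m\ge1$. This suggests that the sweep is optimal. We prove the matching bound for all weakly coupled networks, whatever their size, topology and signs.

The numbering comes from a theorem of Marcus, Spielman and Srivastava \cite[Corollary~1.5]{MSS}. Their work was used to order Gauss--Seidel updates in \cite{OZ}, where the idea is credited to Kashin.

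\begin{lem}[\cite{MSS}]\label{lem:5}
Let $\sum_iu_iu_i^T\preceq I$ and $\|u_i\|^2\le\eta$ for all $i$. For every integer $K\ge1$, the indices can be split into $K$ classes so that each class $S$ satisfies
$\|\sum_{i\in S}u_iu_i^T\|\le(K^{-1/2}+\eta^{1/2})^2$.
\end{lem}

In \cite{MSS} the sum equals $I$. The form above follows by adding short vectors.

\begin{thm}\label{thm:2}
For $0<\theta<\theta'<1$ there is a $\delta>0$ with the following property. Every network with $\rho(\bar R)\le\theta$ and $\max_i\sum_jr_{ij}^2\le\delta^2$ has a forward-backward sweep of rate at most $F(\theta')$.
\end{thm}
\begin{IEEEproof}
Let $\varphi\cot\varphi=\theta'$ and $y=1/\cos^2\varphi$. The functions $f_1(s)=\cos(\varphi s)$ and $f_2(s)=\cos\varphi\,\cos(\varphi-\varphi s)$ are positive on $[0,1]$. Direct integration gives
\[
\int_0^sf_1+y\int_s^1f_2=\frac{f_1(s)}{\theta'},\quad
\int_0^sf_1+\int_s^1f_2=\frac{f_2(s)}{\theta'}.
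\]
Let $L$ be the $K\times K$ matrix with ones on and below the diagonal and zeros above it, and put
\[
M=\begin{pmatrix}L&yL^T\\ L&L^T\end{pmatrix}.
\]
Apply $M/K$ to the positive vector that samples $f_1$ and $f_2$ at $1/K,2/K,\dots,1$. The resulting Riemann sums converge uniformly, so $\limsup_K\rho(M)/K\le1/\theta'$. Fix $K$ with $\theta\rho(M)/K<1$.

Write $\bar R=QUQ$ with $Q=(\bar R^2)^{1/4}$ and $U$ orthogonal. We have $Q^2\preceq\theta I$ and $(Q^2)_{ii}\le(\bar R^2)_{ii}^{1/2}\le\delta$. Apply Lemma~\ref{lem:5} to the columns of $Q/\sqrt\theta$. It gives $K$ classes of nodes whose coordinate projections $\Pi_a$ satisfy
\[
\|Q\Pi_aQ\|\le\kappa:=\big(\sqrt{\theta/K}+\sqrt\delta\big)^2 .
\]
Number the nodes class by class. The walks $w_0,\dots,w_{\ell+1}$ whose interior nodes lie in the classes $a_1,\dots,a_\ell$ have total $\bar R$-weight
\[
\one^T\bar R\Pi_{a_1}\bar R\cdots\Pi_{a_\ell}\bar R\one\le n\theta\kappa^\ell .
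\]

Give each interior node $w_t$ the state $(1,a_t)$ if $w_{t+1}>w_t$, and $(2,a_t)$ otherwise. These states index $M$. An upward step cannot lower the class, and a downward step cannot raise it. Hence the entry of $M$ leading from the state of $w_{t-1}$ (column) to that of $w_t$ (row) is $y$ if there is a valley at $w_t$, and $1$ otherwise. A valley at $w_1$ costs one further factor $y$. Summing over state sequences, with $\gamma=\max g^*_{ij}$ and the positive vector $\bar r=(|r_{ij}|)$, we get
\[
\one^TB(y)^\ell\bar r\le yn\theta\,(\gamma\kappa)^\ell\,\one^TM^{\ell-1}\one .
\]
Thus $\rho(B(y))\le\gamma\kappa\rho(M)$.

Lemma~\ref{lem:1} gives $g^*_{ij}\le1/(1-\theta^2)$, and hence $1/\gamma\ge1-\delta^2/(1-\theta^2)$. As $\delta\to0$, the bound on $\rho(B(y))$ therefore tends to $\theta\rho(M)/K<1$, uniformly over networks. Lemma~\ref{lem:3}(i) completes the proof.
\end{IEEEproof}

For arbitrary couplings, a greedy numbering matches Theorem~\ref{thm:1} to first order as $\theta\to1$, where convergence is slowest.

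\begin{thm}\label{thm:3}
On any network with $\rho(\bar R)\le\theta$, every forward-backward sweep has rate at most $\theta^2$. Some numbering gives rate at most $\theta^3+63(1-\theta)^2$.
\end{thm}
\begin{IEEEproof}
Consecutive triples of a walk cannot both be valleys. So $\rho(B(y))\le\sqrt y\,\rho(B)$, and the first claim follows from Lemmas~\ref{lem:1} and~\ref{lem:3}(i). For the second, we construct a numbering such that
\begin{equation}
\rho(B(1+x))\le\rho(B)\,\big(1+x/3+2x^2\big),\qquad x\ge0. \label{eq:third}
\end{equation}

\emph{Step 1: Reductions.} Let $1/\sigma_i=1-\sum_vp^*_{vi}$. The quantity $g^*_{ij}/\sigma_i=1-r_{ij}^2g^*_{ij}g^*_{ji}$ is symmetric in $i,j$. Hence $|r_{ij}|g^*_{ij}=\tilde r_{ij}\sqrt{\sigma_i/\sigma_j}$, where $\tilde r_{ij}=|r_{ij}|(g^*_{ij}g^*_{ji})^{1/2}=\tilde r_{ji}$. After a diagonal similarity, we may take the entries of $B$ to be $\tilde r_{ij}$.

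The spectral radii depend only on closed non-backtracking walks. We may thus delete nodes of degree at most one repeatedly, keeping the other weights, and treat each remaining component separately. On such a component, $B(y)$ is irreducible unless the component is a cycle \cite{GlK}. On a cycle it is the direct sum of two irreducible blocks of equal spectral radius. In both cases it has a positive Perron vector. Let $y=1+x$, and write
\[
Bh=\beta h,\qquad B(y)h'=\beta'h',\qquad h,h'>0 .
\]

\emph{Step 2: The numbering.} Give each triple $(v,i,j)$, with $v\neq j$ both adjacent to $i$, the weight $\nu(v,i,j)=h_{vi}h_{ji}$. This weight is invariant under reversal. Its marginal
\[
\nu_{ij}=\sum_v\nu(v,i,j)=\beta h_{ij}h_{ji}/\tilde r_{ij}
\]
is symmetric in $i,j$. In the rest of the proof, $\|\cdot\|$ is the norm of $L^2(\nu)$.

Number the nodes from the lowest upwards. At each stage, consider the triples formed by unnumbered nodes. Choose a node $z$ such that those with middle node $z$ carry at most one third of the weight of those containing $z$. Such a node exists, since summing over $z$ gives equality. The triples containing $z$ are those with lowest node $z$, and among them the valleys are those with middle node $z$. So, if $V$ is the indicator of a valley,
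\begin{equation}
\|V\psi\|^2\le\tfrac13\|\psi\|^2 \label{eq:greedy}
\end{equation}
for every function $\psi$ of the lowest node of the triple.

\emph{Step 3: A quadratic bound.} Scale $h'$ so that $\nu'(v,i,j)=(1+xV)h'_{vi}h'_{ji}$ is a probability measure. It too is invariant under reversal, and has the symmetric marginal $\beta'h'_{ij}h'_{ji}/\tilde r_{ij}$. Put $\xi_{ij}=h'_{ij}/h_{ij}$ and $\alpha_{ij}=(\xi_{ij}\xi_{ji})^{1/2}$. Then $\|\alpha_{ij}\|^2=\beta/\beta'$, while
\[
\sum\nu\,(1+xV)\,\alpha_{vi}\alpha_{ij}=\sum\nu'\Big(\frac{\xi_{iv}\xi_{ij}}{\xi_{vi}\xi_{ji}}\Big)^{1/2}\ge1 .
\]
The last step is Jensen's inequality, as the logarithm of the ratio has mean zero by symmetry of the marginals. Rescale $\alpha$ so that $\|\alpha_{ij}\|=1$, and put $D=\|\alpha_{vi}-\alpha_{ij}\|/\sqrt2$. By the Cauchy--Schwarz inequality and reversal symmetry,
\begin{equation}
\beta'/\beta\le1-D^2+x\|V\alpha_{ij}\|^2. \label{eq:quad}
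\end{equation}

\emph{Step 4: From edges to nodes.} Let $\bar\alpha_i$ be the mean of $\alpha_{vi}$ over $v\in\N_i$ with weights $h_{vi}$. Since $\nu_{ij}\le h_{ji}\sum_{v\in\N_i}h_{vi}$, the variance identity gives
\[
\sum_j\nu_{ij}(\alpha_{ij}-\bar\alpha_i)^2\le\frac12\sum_{v,j}h_{vi}h_{ji}(\alpha_{vi}-\alpha_{ij})^2 .
\]
Sum over $i$ and use the symmetries of $\nu$. It follows that $\|\alpha_{ij}-\bar\alpha_i\|$, $\|\alpha_{ij}-\bar\alpha_j\|$ and $\|\alpha_{vi}-\bar\alpha_v\|$ are at most $D$. Hence $\psi=\bar\alpha_{\min\{v,i,j\}}$ satisfies
\[
\|\alpha_{ij}-\psi\|^2\le\big(2+(1+\sqrt2)^2\big)D^2\le8D^2 .
\]
The squared lengths of the projections of two unit vectors onto a subspace differ by at most the sine of the angle between the vectors. For $\alpha_{ij}$ and $\psi/\|\psi\|$, this sine is at most $\|\alpha_{ij}-\psi\|$. So (\ref{eq:greedy}) gives $\|V\alpha_{ij}\|^2\le\frac13+\sqrt8\,D$. Substituting in (\ref{eq:quad}) and using $\sqrt8\,xD-D^2\le2x^2$ proves (\ref{eq:third}).

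\emph{Step 5: The rate.} Let $\eta=1-\theta$. If $\eta\ge1/18$, the claimed bound exceeds $1$. Otherwise take $x=3\eta-54\eta^2$. Then $x/3+2x^2\le\eta$, so $\rho(B(1+x))\le1-\eta^2$. By Lemma~\ref{lem:3}(i), the rate is at most
$1/(1+x)\le1-3\eta+63\eta^2\le\theta^3+63\eta^2$.
\end{IEEEproof}

\begin{cor}\label{cor:1}
For every $\theta\in(0,1)$,
\begin{gather*}
\lim_{n\to\infty}\min_\tau\lambda(A_n,\tau)=F(\theta),\\
F(\theta)\le\lambda^\star(\theta)\le\min\{\theta^2,\ \theta^3+63(1-\theta)^2\}.
\end{gather*}
The optimal speed-up $\log\lambda^\star(\theta)/\log\theta$ lies in $[2,3)$. It tends to $3$ as $\theta\to1$ and to $2$ as $\theta\to0$.
\end{cor}
\begin{IEEEproof}
For $A_n$ we have $\sum_jr_{ij}^2=\theta^2/(n-1)\to0$. Letting $\theta'\to\theta$ in Theorems~\ref{thm:1} and~\ref{thm:2} gives the limit. The rest follows from Theorem~\ref{thm:3} and (\ref{eq:Fb}).
\end{IEEEproof}

\subsection{Unrestricted Schedules}
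An adaptive rule may send some messages far more often than others. The next bound holds for every sequence of updates, so it covers every run of an adaptive or randomised rule.

\begin{thm}\label{thm:4}
On the network (\ref{eq:An}) with $n\ge6$, any schedule that has made at most $kN$ arc updates satisfies
\[
\frac1n\sum_i(\mu_i-\hat\mu_i)\ge\theta\,\theta_n^{\,C_nk},
\]
where
\[
\theta_n=\frac{n-2}{n-1}\,\theta,\qquad C_n=\frac{4(n-2)^2}{n^2-7n+7}.
\]
The rate $\theta_n^{C_n}$ tends to $\theta^4$ as $n\to\infty$.
\end{thm}
\begin{IEEEproof}
The matrix $P=B^0/\theta_n$ is stochastic. Attach to each arc $e$ a counter $z_e$, initially zero, and set $z_e\leftarrow1+(Pz)_e$ whenever $e$ is updated. By (\ref{eq:err}), convexity and induction, $\varepsilon_e\ge r\theta_n^{z_e}$ at all times. With $Z=\sum_ez_e$, the mean error is therefore at least $\theta\,\theta_n^{Z/N}$, by (\ref{eq:out}) and convexity. It remains to show that $Z/N\le C_nk$.

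By induction, the counters never decrease and $z\le\one+Pz$. This stays true if simultaneous increases are carried out one at a time. Consider a single increase, of size $\Delta$, and let $z^*$ be the largest counter afterwards. Each row of $P^2$ is uniform on $(n-2)^2$ arcs. Applying $z\le2\cdot\one+P^2z$ at an arc that attains $z^*$ gives a set $S$ of $(n-2)^2$ arcs with
\[
\sum_{f\in S}(z^*-z_f)\le2(n-2)^2 .
\]

Let $\Psi=\sum_{e,f}\max\{z_e,z_f\}$, summed over ordered pairs. When $z_e$ increases, its diagonal term gains $\Delta$. For $f\ne e$, each of the two terms involving $e$ and $f$ gains at most $\min\{\Delta,\,z^*-z_f\}$. There are $3n-4$ arcs outside $S$, so $\Psi$ gains at most $4(n-2)^2+(6n-7)\Delta$. Summing over all updates gives
\[
NZ\le\Psi\le4(n-2)^2kN+(6n-7)Z .
\]
Since $N=n(n-1)$, this is the required bound.
\end{IEEEproof}

\section{Illustrating Examples}\label{sec5}
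We compare three cyclic schedules on $A_n$ as $n\to\infty$. For the synchronous schedule, Lemma~\ref{lem:3}(ii) with $h=r\one$ gives $\theta_n\le\lambda\le\theta$. So the bound of \cite{ZF} is attained in the limit.

In the node-by-node schedule $\tau(i,j)=i$, each node sends all its messages together. A closed walk of length $\ell$ and its reversal then have $\ell$ stale triples between them. Pairing these walks in the trace gives $\rho(B^0(y))\ge\sqrt y\,\theta_n$, and hence $\lambda\ge\theta_n^2$. The limiting speed-up is at most two, as for Gauss--Seidel.

The forward-backward sweep splits the transmissions of each node into two batches, and its rate tends to $F(\theta)$. By Theorem~\ref{thm:1}, no finer splitting does better. Table~\ref{tab:1} evaluates (\ref{eq:F}) at four values of $\theta$. The values $0.6100$ and $0.9671$ are the spectral radii in the experiments of \cite{ZF}; the table refers to complete networks with those radii.

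\begin{table}[ht]
\caption{Limiting optimal rates on complete networks}\label{tab:1}
\centering
\begin{tabular}{cccc}
\hline
$\theta$&$\theta^2$&$F(\theta)$&Optimal speed-up\\
\hline
$0.2000$&$0.040$&$0.019$&$2.46$\\
$0.6100$&$0.372$&$0.256$&$2.76$\\
$\pi/4$&$0.617$&$0.500$&$2.87$\\
$0.9671$&$0.935$&$0.905$&$2.98$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec6}
We have measured how far the rate bound $\rho(\bar R)\le\theta$ can be improved by reordering the messages of Gaussian BP. For cyclic schedules, the limit is exactly $F(\theta)$ on weakly coupled networks, and $\theta^3+O((1-\theta)^2)$ over all walk-summable networks. Forward-backward sweeps attain both.

Two questions are not settled here. We do not know whether $\lambda^\star(\theta)=F(\theta)$ for every $\theta$, that is, whether Theorem~\ref{thm:2} holds without weak coupling. For unrestricted schedules, our bounds place the best guaranteed speed-up as $\theta\to1$ between three and four, and its exact value remains open.

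\end{document}
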